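# The Directed Dominating Set Problem: Cavity Bounds and a Variational Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominating set of a digraph contains, for every vertex, either that vertex or one of its predecessors. Habibulla, Zhao and Zhou estimated its minimum size in sparse random digraphs from the point where the replica-symmetric entropy vanishes, and they expected this estimate to be only a lower bound. We prove that whenever such a point exists at positive temperature, the estimate is a strict lower bound. This holds for every prescribed degree distribution of finite positive mean, and so for Erdős–Rényi and random regular digraphs at every arc density. More generally, every solution of the cavity equations bounds the partition function from above to exponential order. The solution may be replica symmetric or have finitely many steps of symmetry breaking with rational parameters. After a correction for the violation of one cavity equation is added, the optimized bounds give the exact limit. The model lacks the convexity required by the usual interpolation method. We use instead the fact that each vertex owns exactly one constraint.

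## 1 Introduction

Let $D$ be a digraph with $N$ vertices and $M$ arcs. A vertex set $\Gamma$ is dominating if every vertex outside $\Gamma$ receives an arc from $\Gamma$. Computing the size $\gamma(D)$ of a minimum dominating set is NP-hard.

Habibulla, Zhao and Zhou [1] studied this problem on random digraphs of fixed arc density $\alpha=M/N$, following their work on undirected graphs [2]. They solved a spin glass model in the replica-symmetric (RS) approximation and estimated $\gamma/N$ by the occupation fraction at which the entropy reaches zero. Their message-passing algorithm comes very close to this estimate. Such agreement is evidence of near-optimality only if the estimate does not exceed the true minimum. They conjectured that it is a lower bound, probably not an exact one, and they asked for a treatment with replica symmetry breaking (RSB).

Bounds of this kind are normally proved by interpolation [3–6], a method that also covers prescribed degrees [7–9]. It needs the contribution of a constraint to be convex in the overlaps between replicas. Here a vertex of in-degree $a$ contributes $p\,q^a$, where $p$ is an overlap among the owners of constraints and $q$ is an overlap among their predecessors. These are different quantities, and $p\,q^a$ is not convex. Mourrat [10] obtained one-sided bounds for non-convex models on complete graphs, and there has been much recent progress on those models [11,12]. For sparse graphs, the Mézard–Parisi formula [13] was recently proved for the even-arity models of Panchenko and Talagrand [14], which are convex. These results do not cover directed domination.

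In the present work we prove the conjecture of [1] and its RSB extension. The constraints are removed one at a time. The owner of a removed constraint receives an external field that imitates its former predecessors. We have no control over this field, so we charge for it the free energy that the cavity theory predicts. Each vertex receives at most one such field. When all constraints are gone, the cavity prediction is exact and all the charges cancel. Only the convexity of $q^a$ is needed.

Section 2 states the results. Section 3 develops the tools, and Sec. 4 contains the interpolation and a matching cavity computation in the manner of Aizenman, Sims and Starr [15]. The Appendix proves a concentration lemma from identities of Ghirlanda–Guerra type [16]. Statements of this kind are central to work on the Mézard–Parisi formula [14,17,18], and no priority is claimed for the lemma or its method. We need it at a maximizing value of the perturbation parameters, a device taken from [10].

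We write $\partial i^+$ for the set of predecessors of $i$. We put $\sigma_i=0$ if $i$ is occupied ($i\in\Gamma$) and $\sigma_i=1$ if it is empty.

## 2 Spin Glass Model and Main Results

The *type* $\theta=(a,b)$ of a vertex consists of its in-degree $a$ and its out-degree $b$. Let $P$ be a distribution of types with $\mathbb Ea=\mathbb Eb=\alpha\in(0,\infty)$. Put $P_{\rm in}(\theta)=aP(\theta)/\alpha$ and $P_{\rm out}(\theta)=bP(\theta)/\alpha$.

Take degree sequences with $\sum a_i=\sum b_i=M$ and $M/N\to\alpha$ whose empirical distributions converge to $P$. Give vertex $i$ a total of $a_i$ *plugs* and $b_i$ *sockets*, and match plugs to sockets uniformly at random. A plug of $j$ in a socket of $i$ is the arc $(i,j)$.

Our limits hold in probability, so they also apply to the two ensembles of [1]. Indeed, consider $M$ independent uniform arcs, or the $2\alpha$-regular pairing model with random directions. Given the degrees, each is a model of the above form. Each is simple with probability bounded away from zero. Conditioning on simplicity gives the Erdős–Rényi and the random regular digraph, respectively.

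For $x>0$ put $z=e^{-x}$ and $\rho=1/(1+z)$. The partition function is
$$
Z(x)=\sum_{\sigma}\prod_i z^{1-\sigma_i}\Bigl(1-\sigma_i\prod_{j\in\partial i^+}\sigma_j\Bigr). \tag{1}
$$

### 2.1 The replica-symmetric bound

For random variables $S,U$ in $[0,1]$, let $S^{[a]}$ be a product of $a$ independent copies of $S$. Let $A_b=\prod_{j\le b}(1-U_j)$, with independent copies $U_j$ of $U$. The RS equations are
$$
U\overset{d}{=}S^{[a-1]}\frac{A_b}{z+A_b},\qquad \theta\sim P_{\rm in}, \tag{2a}
$$
$$
S\overset{d}{=}\frac{(1-S^{[a]})A_{b-1}}{z+(1-S^{[a]})A_{b-1}},\qquad \theta\sim P_{\rm out}. \tag{2b}
$$
These are the belief-propagation equations of [1] in distributional form. On an arc $(i,j)$, $S$ is the cavity probability that $i$ is empty, and $1-U$ is the relative weight that $j$ gives to this event. A solution exists by Schauder's theorem. The RS free entropy, occupation fraction and entropy are
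$$
\Phi=\mathbb E\ln\bigl[z+(1-S^{[a]})A_b\bigr]-\alpha\,\mathbb E\ln(1-SU), \tag{3}
$$
$$
w=\mathbb E\frac{z}{z+(1-S^{[a]})A_b},\qquad s=\Phi+xw,
$$
where $\theta\sim P$.

**Theorem 1.** *For every $P$ as above, $N^{-1}\ln Z(x)$ and $\gamma/N$ converge in probability to constants $\varphi(x)$ and $w_*$. For every $x>0$ and every pair $S,U$ satisfying (2a),*
$$
\varphi(x)\le\Phi .
$$
*If a solution of (2a) and (2b) at some $x\in(0,\infty)$ has $s\le0$, then*
$$
w_*\ \ge\ w+(1-w)\frac{\ln(1+e^{-x})}{\ln(1+e^{x})}\ >\ w. \tag{4}
$$

### 2.2 Symmetry breaking and the exact limit

Fix a depth $k$ and put $m_\ell=\ell/k$. A *chain* is a random sequence $\omega=(\omega_0,\dots,\omega_k)$, and $\mathbb E_\ell$ denotes expectation given $\omega_0,\dots,\omega_\ell$. A *field* is a chain together with a $[0,1]$-valued function of $\omega$. Different fields in a formula, and different copies of one field, are carried by independent chains run side by side.

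Let $W\ge0$ be bounded, with $\mathbb E_{k-1}W$ bounded away from zero. Define
$$
G_k=\ln W,\qquad G_{\ell-1}=\frac1{m_\ell}\ln\mathbb E_{\ell-1}e^{m_\ell G_\ell},\qquad L(W)=\mathbb EG_0 .
$$
To *tilt* the chain by $W$ is to multiply the conditional law of $\omega_\ell$ by $e^{m_\ell(G_\ell-G_{\ell-1})}$ for every $\ell\ge1$. If $L^W$ refers to the tilted chain, the definitions give
$$
L(WW')=L(W)+L^W(W'). \tag{5}
$$
In particular, $L$ is additive over factors that are independent given level $0$.

A *trial pair* consists of a field $S$ and a family $X=(X_\theta)$ of fields with values in $[0,\rho]$. Put $U=X_\theta S^{[a-1]}$, where $\theta\sim P_{\rm in}$ is drawn at level $0$, and define $A_b$ as before. Set
$$
D_\theta(Y)=L\bigl(z+(1-Y)A_b\bigr)-L(1-X_\theta Y),
$$
$$
\mathcal P_k(S,X)=\sum_\theta P(\theta)\Bigl[\sup_Y D_\theta(Y)-(a-1)L\bigl(1-X_\theta S^{[a]}\bigr)\Bigr], \tag{6}
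$$
where $Y$ ranges over fields of depth $k$.

**Theorem 2.** *For every $P$ as above and every $x>0$, $N^{-1}\ln Z(x)$ converges in probability to*
$$
\varphi(x)=\lim_{k\to\infty}\ \inf_{S,X}\mathcal P_k(S,X).
$$
*Moreover, $\gamma/N$ converges in probability to $w_*=-\lim_{x\to\infty}\varphi(x)/x$.*

Call a trial pair *consistent* if each $X_\theta$ is a copy of the field $A_b/(z+A_b)$ with its chain tilted by $z+A_b$. This is the RSB form of (2a). It holds for every solution of the RSB cavity equations whose Parisi parameters are among the $m_\ell$.

**Corollary 3.** *Every consistent trial pair, of any depth, satisfies*
$$
\varphi(x)\le\sum_\theta P(\theta)\,L\bigl(z+(1-S^{[a]})A_b\bigr)-\alpha L(1-SU). \tag{7}
$$

*Proof.* By (5), $D_\theta(Y)=L(z+A_b)$ for every $Y$. We may therefore put $Y=S^{[a]}$ in (6), which gives the right side of (7). Inserting deterministic levels replaces $k$ by any multiple of $k$. This changes neither consistency nor the value of (7). Now apply Theorem 2. ∎

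*Proof of Theorem 1.* Convergence is part of Theorem 2. The bound $\varphi\le\Phi$ is Corollary 3 for fields that depend only on $\omega_0$.

Every superset of a dominating set is dominating, so $Z\ge z^\gamma(1+z)^{N-\gamma}$. If $s\le0$, it follows that
$$
-xw_*+(1-w_*)\ln(1+z)\le\Phi\le-xw .
$$
This rearranges to the first inequality in (4). Finally, $w<1$ because (2b) gives $S\le\rho<1$, (2a) gives $A_b>0$, and $a\ge1$ with positive probability. ∎

The rest of the paper proves Theorem 2.

## 3 Replica Trees and Cavity Factorization

### 3.1 Expansion over trees

A *tree* $T$ has one root at level $0$ and $r$ labelled leaves at level $k$. We run a chain on $T$ by drawing the variable at each node given its ancestors, independently for different children. Each leaf then carries a copy of $\omega$. Write $\mathbb E_T$ for the expectation. The *moment* $\mu_T(h)$ of a function $h(\omega)$ is the expected product of its values at the leaves. Moments of independent fields multiply.

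Give each leaf the weight $\lambda_v=1$. Give a node $v$ at level $\ell<k$ with $c_v$ children the weight $\lambda_v=m_\ell-c_vm_{\ell+1}<0$. The weights of a level-$\ell$ node and all its descendants sum to $m_\ell$. In particular, the non-leaf weights sum to $-r$.

Tilting by $W$ multiplies the law on $T$ by $\exp\sum_v\lambda_vG_v$. If $W\le1$ and $\mathbb E_{k-1}W\ge c$, this density is at most $c^{-r}$.

An *insertion* at $v$ adds a new path from $v$ to a new leaf, giving a tree $T+v$. If $v$ is a leaf, the insertion simply selects $v$ again. Under the tilt by $e^{\zeta h}$, the derivative of $G_v$ is the conditional mean of $h$ at $v$. Differentiating the density therefore gives
$$
\frac{d}{d\zeta}\mathbb E_T F=\sum_v\lambda_v\,\mathbb E_{T+v}\bigl[F\,h(\text{inserted leaf})\bigr]. \tag{8}
$$

Grow a random tree from a single path as follows. When it has $r$ leaves, make an insertion at a non-leaf $v$ chosen with probability $|\lambda_v|/r$. The law of the tree with $r$ leaves is
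$$
\pi_r(T)=\frac{|\lambda(T)|}{(r-1)!},\qquad \lambda(T)=\prod_v\prod_{c=1}^{c_v-1}\bigl(m_{\ell(v)}-c\,m_{\ell(v)+1}\bigr). \tag{9}
$$
This is the genealogy of Ruelle's cascade [19]. Formula (9) is symmetric in the labels, so any $r'$ given leaves span a tree of law $\pi_{r'}$. If $T$ has $\nu$ branching nodes, then $\pi_r(T)\le C_rk^{-\nu}$.

**Lemma 4.** *If $0\le h\le1$ and $\mathbb E_{k-1}h\le c<1$, then $\mu_T(h)\le c^r$ and*
$$
L(1-h)=-\sum_{r\ge1}\frac1r\sum_T\pi_r(T)\mu_T(h). \tag{10}
$$

*Proof.* The bound holds because the leaves are conditionally independent at the last level.

Tilt by $1-\zeta h$ and put $\psi=h/(1-\zeta h)$. The derivative of $-L(1-\zeta h)$ is the tilted mean of $\psi$. Now differentiate the tilted moment $\mu_T(\psi)$. The terms coming from $\psi'=\psi^2$ cancel the leaf terms of (8), which leaves $\sum_{v\text{ non-leaf}}|\lambda_v|\mu_{T+v}(\psi)$. Hence the $r$-th derivative of $-L(1-\zeta h)$ is
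$$
(r-1)!\sum_T\pi_r(T)\mu_T(\psi)\ge0 .
$$
By Bernstein's theorem on absolutely monotone functions, the Taylor series at $0$ represents this function on $[0,1)$. Let $\zeta\to1$. ∎

For $q,\tilde q\ge0$ and $a\ge1$ we have $\tilde q^a-a\tilde qq^{a-1}+(a-1)q^a\ge0$. Applying this to each term of (10) gives, for any fields $S,\tilde S$,
$$
L\bigl(1-X_\theta\tilde S^{[a]}\bigr)+(a-1)L\bigl(1-X_\theta S^{[a]}\bigr)\le a\,L\bigl(1-\tilde SX_\theta S^{[a-1]}\bigr). \tag{11}
$$

*Remark.* If $S$ and $X$ depend only on $\omega_0$, the supremum in (6) may be restricted to constants $Y\in[0,1]$. Indeed, the values of $Y$ at the leaves of the growing tree are exchangeable. By de Finetti's theorem, $\sum_T\pi_r(T)\mu_T(Y)=\mathbb E\bar Y^r$ for a random variable $\bar Y\in[0,1]$. Then (5) and (10) show that $D_\theta(Y)$ is an average of values of $D_\theta$ at constants. Thus $\mathcal P_k$ does not depend on $k$ and bounds $\varphi(x)$. An approximate solution from population dynamics therefore also yields a rigorous bound.

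### 3.2 Perturbed systems

Until Sec. 4.3 we assume that $P$ has finite support. We fix $k$ and a small $\varepsilon>0$, and let $N\to\infty$. Constants in $O(\varepsilon)$ depend only on $P$ and $x$. The symbol $\eta_k$ denotes quantities that depend only on $k,P,x$ and tend to zero as $k\to\infty$.

As in [7–9], we keep a reserve of unused sockets. For $\varepsilon N\le n\le N$, let $H_n$ have $n$ vertices with independent types of law $P$. Each vertex is independently *active* with probability $1-\varepsilon$. Inactive vertices keep their sockets but have no plugs and no constraint. Plugs and sockets are joined by a uniformly random maximum matching.

We define finitely many *pools*. The socket pool lists the owners of the unmatched sockets, with multiplicity. For each $\theta$ in the support of $P$, pool $\theta$ lists the inactive vertices of type $\theta$. Outside an exponentially unlikely event, which we ignore, all plugs are matched and all pools have size of order $N$.

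A *system* has weight $\prod_iz^{1-\sigma_i}$ times a product of factors. A factor is either a constraint from (1) or a field factor $1-\sigma_iY$ with its own independent field $Y$. The graph belongs to level $0$, and the spins are summed at level $k$. Let $f$ be the value of $L$ for this weight. Expectations in a system always refer to its tilted chain.

All factors are nonincreasing in the spins. Given everything else, a vertex is therefore empty with probability at most $\rho$. Each factor equals $1$ when one specified vertex is occupied, so
$$
\text{adding a factor lowers }G_0\text{ by an amount in }[0,\ln(1+e^x)]. \tag{12}
$$
Adding one plug or socket changes a uniform maximum matching in $O(1)$ pairs, under a suitable coupling. Hence $\mathbb E\ln Z$ is Lipschitz in the degrees and activities, with respect to the $\ell^1$ distance. Its values for the original digraph and for $H_N$ differ by $O(\varepsilon)N+o(N)$.

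We now add a small perturbation. A *label* is a chain $\xi=(\xi_0,\dots,\xi_k)$ of independent uniform vectors in $\{\pm1\}^d$. Enumerate all pairs $(h,g)$ of functions of a label with rational values in $[0,1]$, over all $d$. For each pool and each of the first $\lfloor\ln N\rfloor$ pairs, introduce a parameter $u_j\in[-1,1]$ and a Poisson$(N^{3/4})$ number of *marks*. Each mark picks a uniform entry $i$ of the pool at level $0$, has its own label, and contributes the field factor
$$
\exp\bigl(-\sigma_i[h(\xi)+(1+u_j)g(\xi)]\bigr).
$$
The marks change $f$ by $o(N)$, and $|\partial f/\partial u_j|\le N^{3/4}$. Changing $O(1)$ entries of a pool affects $o(1)$ marks in expectation.

Every system below is $H_n$ with marks, with some constraints removed or replaced by boundedly many field factors. In all of them
$$
\operatorname{Var}G_0=O(N), \tag{13}
$$
uniformly in $u$ and in the fields. To see this, use (12) with the Poisson Poincaré inequality for the marks. After averaging over the marks, use bounded differences for the fields, the matching and the types.

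Put $\delta=N^{-1/10}$. A sequence of these systems is *stable* if $\max_j|u_j|\to0$ and, for every $j$,
$$
f(u+\delta e_j)+f(u-\delta e_j)-2f(u)\le O(N^{3/5}). \tag{14}
$$
If $u$ maximizes $f(u)-N^{4/5}\|u\|_2^2$, then $|u_j|\le N^{-1/20}$ and (14) holds. By (12), stability survives the removal of a bounded number of factors.

For a fixed pool, define the *overlap* on a tree $T$ by
$$
Q_T=\operatorname{avg}_{i\in\text{pool}}\ \prod_{\text{leaves }v}\sigma_i^v .
$$
The *pool field* is the spin at a uniform entry of the pool, chosen at level $0$, on the tilted chain of the system. Its moments are $\mathbb E_TQ_T$.

**Lemma 5.** *For each $r$ there are numbers $\eta_{r,k}$, tending to zero as $k\to\infty$, such that every pool of every stable sequence satisfies*
$$
\limsup_{N\to\infty}\sum_T\pi_r(T)\operatorname{Var}_TQ_T\le\eta_{r,k}.
$$

The proof is in the Appendix.

**Lemma 6.** *In a stable sequence of systems, take a fixed vertex $i_0$ and independent uniform entries $i_1,\dots,i_p$ of specified pools. Let $W\in[0,1]$ be a function of their spins and of new independent fields. Suppose that $W\ge c>0$ whenever all these spins vanish.*

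*Multiplying the weight by $W$ then changes $f$ by $L(\widetilde W)$, up to an error of at most $\eta_k+o(1)$. Here $\widetilde W$ is obtained by replacing the $p+1$ spins by independent fields: a copy of $\sigma_{i_0}$ and copies of the pool fields. The error may depend on $p$ and $c$, but it is uniform in the new fields.*

*Proof.* By (5), the change is $L(W)$ computed in the system. Both $W$ and $\widetilde W$ have last-level mean at least $c(1-\rho)^{p+1}$. Their expansions (10) therefore have uniformly geometric tails.

For fixed $r$, expand the product of $1-W$ over the leaves as a polynomial in the spins. Its coefficients are bounded and independent of the system. Averaging over $i_1,\dots,i_p$ turns each monomial into a function of the spins at $i_0$ times a product of overlaps on subsets of the leaves. By Lemma 5, these overlaps may be replaced by their means. The result is the corresponding term for $\widetilde W$. ∎

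Since these lemmas hold for every stable sequence, the $o(1)$ errors below are uniform over the steps of each argument.

## 4 Interpolation and the Cavity Computation

### 4.1 The upper bound

Fix a trial pair $(S,X)$. Condition on types and activities in $H_N$ that have typical frequencies. For $0\le t\le N$, define a system with marks as follows.

- An active vertex $i\le t$ has its true constraint.
- An active vertex $i>t$ of type $\theta=(a,b)$ has no constraint. It carries a factor $1-\sigma_iY_i$. Each of its plugs puts a factor $1-\sigma_jX_\theta S^{[a-1]}$ on the owner $j$ of its socket, using fresh copies of the fields.

Let $f_t(Y,u)$ be the value of this system, and put
$$
V_t=\sup_{Y,u}\Bigl[f_t(Y,u)-\sum_{i>t\text{ active}}L(1-X_{\theta_i}Y_i)-N^{4/5}\|u\|_2^2\Bigr]. \tag{15}
$$
The laws of the fields $Y_i$ are arbitrary, but they do not depend on the matching. The sum in (15) consists of the charges described in the Introduction. We have $V_N=\mathbb E\ln Z(H_N)+o(N)$, and $V_t=V_{t-1}$ if $t$ is inactive.

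We claim that, for an active vertex $t$ of type $\theta=(a,b)$,
$$
V_t\le V_{t-1}-(a-1)L\bigl(1-X_\theta S^{[a]}\bigr)+\eta_k+o(1). \tag{16}
$$
For $a=0$, this follows by taking $Y_t=1$.

Suppose $a\ge1$. Choose $Y$ within $1/N$ of the supremum in (15), and choose $u$ to be an exact maximizer for this $Y$. Remove the constraint of $t$ and return its $a$ sockets to the socket pool. The resulting cavity system is stable. Denote its value by $f^\circ$, its socket pool field by $\tilde S$, and the field given by its spin $\sigma_t$ by $\tilde X$.

Given the rest of the matching, the sockets used by $t$ are uniform among the available ones. Up to an error $o(1)$, they can be treated as independent uniform entries of the pool. Restoring the constraint and using Lemma 6 gives
$$
f_t(Y,u)\le f^\circ+L\bigl(1-\tilde X\tilde S^{[a]}\bigr)+\eta_k+o(1). \tag{17}
$$

Alternatively, pass from the cavity system to stage $t-1$ with the choice
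$$
Y_t=\tilde S^{[a]} .
$$
This choice is admissible, because $Y_t$ is built from independent copies of the whole cavity system. Lemma 6 and the additivity of $L$ give
$$
f_{t-1}(Y,Y_t,u)\ge f^\circ+L\bigl(1-\tilde X\tilde S^{[a]}\bigr)+aL\bigl(1-\tilde SX_\theta S^{[a-1]}\bigr)-\eta_k-o(1). \tag{18}
$$
The unknown field $\tilde X$ cancels between (17) and (18). Using (11), we obtain
$$
f_t(Y,u)\le f_{t-1}(Y,Y_t,u)-L(1-X_\theta Y_t)-(a-1)L\bigl(1-X_\theta S^{[a]}\bigr)+\eta_k+o(1).
$$
The second term on the right is exactly the new charge in $V_{t-1}$. This proves (16).

It remains to bound $V_0$. Dropping the marks and the penalty can only increase it. Given the matching, the vertices are then independent, so $f_0$ is a sum of bounded single-vertex terms.

A socket is unmatched with probability $\varepsilon+o(1)$. Otherwise it holds a uniform plug, whose owner has asymptotically the type distribution $P_{\rm in}$. Outside an event of probability $O(\varepsilon)+o(1)$, the fields on the sockets of vertex $i$ can thus be coupled to $b_i$ independent copies of $U$. An active vertex contributes
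$$
L\bigl(z+(1-Y_i)A_{b_i}\bigr)+O(\varepsilon)+o(1),
$$
uniformly in $Y_i$. After its charge is subtracted, the main term is $D_{\theta_i}(Y_i)$. The inactive vertices contribute $O(\varepsilon)N$ in total. Hence
$$
V_0/N\le\sum_\theta P(\theta)\sup_YD_\theta(Y)+O(\varepsilon)+o(1).
$$
Sum (16) over $t$, let $N\to\infty$, and then let $\varepsilon\to0$. For the original digraph this gives
$$
\limsup_{N\to\infty} N^{-1}\mathbb E\ln Z\le\inf_{S,X}\mathcal P_k(S,X)+\eta_k. \tag{19}
$$

### 4.2 The matching lower bound

Let $f^{(n)}(u)$ be the value of $H_n$ with marks, with types and activities now random. Put
$$
V^{(n)}=\max_u\bigl[f^{(n)}(u)-N^{4/5}\|u\|_2^2\bigr],\qquad \varepsilon N\le n\le N .
$$
Fix a maximizer $u$ for $n$. The system $H_n$ is then stable, and
$$
V^{(n+1)}-V^{(n)}\ge f^{(n+1)}(u)-f^{(n)}(u).
$$

Let $S$ be the socket pool field of this system. Let $X_\theta\le\rho$ be the last-level average of the field of pool $\theta$. Since $m_k=1$, this averaging does not change $L$ for expressions that are multilinear in independent fields. We use $(S,X)$ as a trial pair. In this subsection, $\simeq$ means equality up to $O(\varepsilon)+\eta_k+o(1)$.

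*Adding a vertex.* Condition on the type $(a,b)$ and the activity of vertex $n+1$. Suppose that $j$ old plugs are matched to its sockets. With probability $1-O(\varepsilon)-o(1)$ we have $j=b$. Delete vertex $n+1$ and declare the owners of these plugs inactive.

Up to total variation distance $o(1)$, the result can be sampled as follows: take $H_n$, draw $j$ independent types from $P_{\rm in}$, and take the owners uniformly from the corresponding pools. Indeed, for each owner of type $\theta'=(a',b')$, the likelihood ratio has a factor
$$
(1+o(1))\,\frac{1-\varepsilon}{\varepsilon}\cdot\frac{a'}{\text{number of plugs}}\cdot\frac{|\text{pool }\theta'|}{P_{\rm in}(\theta')},
$$
and this tends to $1$ in probability.

From this cavity system we recover $H_{n+1}$ by restoring the new vertex and the $j$ constraints. We recover $H_n$ by restoring the $j$ constraints with all their plugs in uniform free sockets. Both increments are bounded, so the total variation error costs $o(1)$.

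Apply Lemma 6 to each increment. For the first, sum over the new spin and take out the constant $1+z$. We obtain
$$
\begin{aligned}
f^{(n+1)}(u)-f^{(n)}(u)&\simeq\sum_\theta P(\theta)L\bigl(z+(1-S^{[a]})A_b\bigr)-\alpha L(1-SU)\\
&=\sum_\theta P(\theta)\Bigl[D_\theta\bigl(S^{[a]}\bigr)-(a-1)L\bigl(1-X_\theta S^{[a]}\bigr)\Bigr].
\end{aligned} \tag{20}
$$

*The function $D_\theta$ is nearly constant.* Condition on vertex $n+1$ being inactive and of type $\theta$. We compute in two ways the effect of adding a factor $1-\sigma_{n+1}Y$. By the cavity construction above, the effect is
$$
\simeq L\bigl(z+(1-Y)A_b\bigr)-L(z+A_b),
$$
uniformly in $Y$. By (5), it also equals $L(1-X'Y)$, where $X'$ is the field given by $\sigma_{n+1}$ in the enlarged system.

By symmetry among the vertices of pool $\theta$, $\mu_T(X')$ is the mean overlap of that pool in the enlarged system. On a tree with $r$ leaves, the law of the old spins there has density at most $(1+e^x)^r$ with respect to the cavity system. Therefore
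$$
|\mu_T(X')-\mu_T(X_\theta)|\le(1+e^x)^r\,(\operatorname{Var}_TQ_T)^{1/2}+o(1),
$$
where the variance is taken in $H_n$. Both moments are at most $\rho^r$. Lemmas 4 and 5 now give $L(1-X'Y)\simeq L(1-X_\theta Y)$, uniformly in $Y$.

Comparing the two computations shows that $D_\theta(Y)\simeq L(z+A_b)$ for all $Y$. Hence the right side of (20) is $\simeq\mathcal P_k(S,X)$, and every increment of $V^{(n)}$ is at least $\inf\mathcal P_k-O(\varepsilon)-\eta_k-o(1)$.

We have $V^{(\lceil\varepsilon N\rceil)}\ge-x\lceil\varepsilon N\rceil$ and $V^{(N)}\le\mathbb E\ln Z(H_N)$. Summing the increments and letting $\varepsilon\to0$ gives
$$
\liminf_{N\to\infty} N^{-1}\mathbb E\ln Z\ge\inf_{S,X}\mathcal P_k(S,X)-\eta_k. \tag{21}
$$

### 4.3 Proof of Theorem 2

For finitely supported $P$, (19) and (21) show that $N^{-1}\mathbb E\ln Z$ and $\inf\mathcal P_k$ converge to the same limit.

For general $P$ and small $\kappa>0$, choose a finitely supported $P'$ with equal mean in- and out-degrees such that
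$$
\sum_\theta(1+a+b)\,|P(\theta)-P'(\theta)|\le\kappa .
$$
By the Lipschitz property following (12), replacing $P$ by $P'$ changes $N^{-1}\mathbb E\ln Z$ by $O(\kappa)+o(1)$. It changes $\mathcal P_k(S,X)$ by $O(\kappa)$, uniformly in $k,S,X$. Indeed, every $L$ in (6) is bounded in terms of $x$, and the two versions of $A_b$ can be coupled at level $0$ with failure probability $O(b\kappa)$. Letting $\kappa\to0$ extends both limits, and their equality, to $P$.

Switching two arcs changes at most two constraints. By (12) and Azuma's inequality, $N^{-1}\ln Z$ therefore converges in probability. The statement about $\gamma$ follows from $e^{-x\gamma}\le Z(x)\le2^Ne^{-x\gamma}$. ∎

## 5 Conclusion

We proved that the zero-entropy RS estimate, whenever it is defined, lies strictly below the limiting relative size of a minimum dominating set. This holds for both ensembles of [1] and for every degree distribution of finite positive mean. We also proved the corresponding RSB bounds and an exact variational formula.

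Some questions remain. Our formula contains the supremum over $Y$, and we have not shown that consistent trial pairs alone achieve the limit. We have not certified the numerical values in [1], although the Remark in Sec. 3.1 provides a way to do so. The proof also does not cover undirected graphs, where one edge enters two constraints.

## Appendix: Concentration of the overlaps

We prove Lemma 5 for a fixed pool.

**Step 1: an identity.** Let $T$ be a tree with a distinguished leaf $1$, and let $T'$ be a tree with leaves $1,\dots,p$. An *embedding* $\iota$ of $T'$ is a sequence of $p-1$ insertions, starting from $T$, such that leaf $1$ and the inserted leaves span $T'$ as a labelled tree. Let $\lambda(\iota)$ be the product of the weights of these insertions, and let $Q_\iota$ be the overlap of the $p$ leaves. We claim that
$$
\sum_\iota\lambda(\iota)=\lambda(T'),\qquad \sum_\iota\lambda(\iota)\operatorname{Cov}(Q_T,Q_\iota)\to0 . \tag{22}
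$$

For the first formula, suppose that the next leaf must branch from the embedded part of $T'$ at a node $v$ of level $\ell$. Let $v$ have $c$ children in that part and $c'$ other children. The insertion may be made at $v$ or anywhere in those $c'$ other branches. The total weight of these choices is
$$
m_\ell-(c+c')m_{\ell+1}+c'm_{\ell+1}=m_\ell-cm_{\ell+1},
$$
as required by (9).

For the second formula, fix a pair $(h,g)$ with parameter $u_j$. Let $K=-\sum\sigma_ig(\xi)$, summed over its marks, and let $\Delta_\pm=G_0(u\pm\delta e_j)-G_0(u)$. Since $m_\ell\ge1/k$ for $\ell\ge1$, the power mean inequality gives
$$
\Delta_\pm\ge k\ln\mathbb E_0e^{\pm\delta K/k}.
$$
Hence $\mathbb E(\pm\delta K-\Delta_\pm)_+\le k$. Together with (13) and (14), this gives $\mathbb E|\delta K-\mathbb E\Delta_+|=O(N^{3/5})$. Thus $K$ is within $o(N^{3/4})$ of a constant in $L^1$.

Put $F=Q_T-\mathbb E_TQ_T$. Then $\mathbb E_T[F\,K(\text{leaf }1)]=o(N^{3/4})$. Take one more uniform pool entry $i$ and one more label $\xi$, and define
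$$
\Psi(h,g)=\mathbb E_T\bigl[F\sigma_i^1g(\xi^1)\bigr]\quad\text{under the further tilt by }e^{-\sigma_ih(\xi)} .
$$
The Mecke formula for Poisson processes gives $\Psi(h+(1+u_j)g,g)\to0$.

By (8), all derivatives of $\Psi$ in $h$ are bounded uniformly in $N$. Also $u_j\to0$, and $\Psi$ is linear in its second argument. Replacing $g$ by small rational multiples of itself, and using density, we get $\Psi(h,g)\to0$ for all $[0,1]$-valued $h$ and $g$.

Take $g=\chi_1$ and $h=\sum_{v=2}^p\zeta_v\chi_v$, with $[0,1]$-valued functions $\chi_v$ and small $\zeta_v\ge0$. By finite differences, the mixed derivative of $\Psi$ at $\zeta=0$ also tends to zero. By (8), this derivative is, up to sign,
$$
\sum_\iota\lambda(\iota)\,\mathbb E[FQ_\iota]\;\mathbb E\prod_{v=1}^p\chi_v(\xi^v),
$$
where the sum now runs over all sequences of $p-1$ insertions. By multilinearity, the $\chi_v$ may take either sign.

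For each pair $v<v'$, choose a level $\ell_{vv'}$ and reserve a separate sign coordinate of $\xi$ at that level. Let $\chi_v$ be the product of the coordinates reserved for pairs containing $v$. The last expectation is then the indicator that the paths of every pair $v,v'$ agree through level $\ell_{vv'}$. Linear combinations of these indicators select exactly the tree $T'$. This proves (22).

**Step 2: regular trees.** A *subtree* $\tau$ of $T$ is either a leaf, or a branching node together with all its descendants. Let $\sigma_i^\tau$ be the product of the spins at $i$ over its leaves. Let $W_i^\tau$ be the conditional mean of $\sigma_i^\tau$ given the path down to the root of $\tau$. If this root is a branching node at level $\ell$, then
$$
W_i^\tau=\prod_{\tau'}\mathbb E_\ell W_i^{\tau'}, \tag{23}
$$
where $\tau'$ runs over the subtrees directly below it. For vectors indexed by the pool, write $\langle y,y'\rangle=\operatorname{avg}_iy_iy_i'$ and $\|y\|^2=\mathbb E\langle y,y\rangle$.

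Fix $\beta>0$. Call $T$ *regular* if both of the following hold.

1. The levels of its branching nodes are at least $\beta k$ and differ pairwise by at least $2$.
2. If $\tau$ lies directly below a branching node of level $\ell$, then $\|(\mathbb E_\ell-\mathbb E_{\ell-1})W^\tau\|\le k^{-1/4}$.

Martingale increments are orthogonal, so for a given $\tau$ at most $\sqrt k$ levels violate the second condition. Since $\pi_r(T)\le C_rk^{-\nu}$, the irregular trees have total probability $O_r(\beta+k^{-1/2})$.

Pass to a subsequence on which the set of regular trees is constant, and fix a regular $T$. Write $\approx$ when the upper limit in $N$ of the $L^2$ distance is at most a quantity that depends only on $r,\beta,k$ and tends to zero as $k\to\infty$. It suffices to prove $\operatorname{Var}_TQ_T\approx0$, because we can then let $k\to\infty$ and afterwards $\beta\to0$.

Let $\tau^-$ be $\tau$ with every branching level decreased by one. For a leaf, $\tau^-=\tau$. Induction in (23), using regularity, gives
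$$
\|W^\tau-W^{\tau^-}\|=O_r(k^{-1/4}) \tag{24}
$$
when both vectors are evaluated along the same path.

**Step 3: decorrelation.** Let $\tau$ lie directly below a branching node of level $\ell$. Let $C^\tau$ be the covariance matrix of $W^\tau$ given $\omega_0,\dots,\omega_\ell$. We prove, by induction on the size of $\tau$, that
$$
\mathbb E\operatorname{avg}_{i,i'}(C^\tau_{ii'})^2\approx0 . \tag{25}
$$

Suppose that (25) holds for all proper subtrees of $\tau$. Consider a copy of $\tau$ or $\tau^-$ inside any tree. Let $y$ be a $[0,1]$-valued vector that depends only on nodes not strictly below the root of that copy. Then
$$
\langle y,\sigma^\tau\rangle\approx\langle y,W^\tau\rangle,\qquad \langle y,\sigma^{\tau^-}\rangle\approx\langle y,W^{\tau^-}\rangle. \tag{26}
$$

To see this, work upward from the leaves. Replace each $W^{\tau'}$ by its conditional mean at the branching node above it, say of level $\ell'$. The vector multiplying $W^{\tau'}$ is conditionally independent of it. The mean square error is therefore at most $\mathbb E\operatorname{avg}|C^{\tau'}_{ii'}|\approx0$. For $\tau^-$, regularity and (24) show that the corresponding covariance matrix is $\mathbb E_{\ell'-1}C^{\tau'}$, up to a root mean square error $O_r(k^{-1/4})$. So the same argument applies, and (26) follows.

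We now prove (25) for $\tau$. Let $T_2$ be a path that splits at level $\ell$ into two stems, each ending in a copy of $\tau$. Let $T_2'$ be the same tree with $\tau^-$ in place of $\tau$. Apply (22) to $T_2$ and $T_2'$. Take the distinguished leaf in the first copy, and insert the remaining leaves of that copy first.

Let $\ell_*>\ell$ be the root level of $\tau^-$, and put $\Lambda=\lambda(\tau^-)^2$. No branching level of $\tau^-$ is a branching level of $T_2$, so the first copy has exactly one embedding. Classify the embeddings by the insertion of the first leaf of the second copy.

- It may be inserted at the split. The remaining insertions are then forced, and the weight is $-(m_{\ell+1}+1/k)\Lambda$.
- It may be inserted on the second stem at a level $j$ with $\ell<j<\ell_*$. The remaining insertions are again forced, and the weight is $-\Lambda/k$.
- Otherwise the root of the second copy is the node of level $\ell_*$ on the second stem. Since $\lambda(T_2')=-\Lambda/k$, these embeddings have total weight $m_{\ell_*}\Lambda$.

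We also need the bound
$$
\sum_\iota|\lambda(\iota)|\le C_{r,\beta}\,\Lambda . \tag{27}
$$
Let $\tau$ have $\nu$ branching nodes. None of the $2\nu$ branching nodes of the embedded copies of $\tau^-$ branches in $T_2$. Each must therefore receive an insertion at a moment when it has one child. Such an insertion has absolute weight $1/k$, and it has $O(r)$ possible positions because its level is prescribed. At any other step, the absolute weights sum to $O(r)$. The left side of (27) is thus at most $C_rk^{-2\nu}$. By (9) and regularity, $\Lambda\ge\beta^{2r}k^{-2\nu}$. This proves (27).

Let $W_1,W_2$ be the vectors $W^{\tau^-}$ on the two stems of $T_2$, and put $R=\langle W_1,W_2\rangle$. Let $R_j$ be the same quantity with the second stem resampled after level $j$. By (24) and (26), $Q_{T_2}\approx R$. In the three cases above, (26) gives $Q_\iota\approx R_\ell$, $Q_\iota\approx R_j$ and $Q_\iota\approx R$, respectively. Dividing (22) by $\Lambda$ and using (27), we get
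$$
m_{\ell_*}\operatorname{Var}R-\frac1k\sum_{\ell<j<\ell_*}\operatorname{Cov}(R,R_j)-\Bigl(m_{\ell+1}+\frac1k\Bigr)\operatorname{Cov}(R,R_\ell)\approx0 .
$$
Every covariance here is at most $\operatorname{Var}R\le1$. The left side is therefore at least
$$
m_{\ell+1}\bigl[\operatorname{Var}R-\operatorname{Cov}(R,R_\ell)\bigr]-1/k .
$$

Let $C$ be the covariance matrix of $W_2$ given the path down to level $\ell$. Given that path, $W_1$ and $W_2$ are independent and identically distributed. Since $C$ is positive semidefinite,
$$
\operatorname{Var}R-\operatorname{Cov}(R,R_\ell)=\mathbb E\operatorname{avg}_{i,i'}W_{1,i}W_{1,i'}C_{ii'}\ \ge\ \mathbb E\operatorname{avg}_{i,i'}C_{ii'}^2 .
$$
As $m_{\ell+1}\ge\beta$, the last expression is $\approx0$. By (24), the same holds with $C^\tau$ in place of $C$. This proves (25).

**Step 4: conclusion.** Let $\tau$ be the subtree that contains all leaves of $T$. Apply (22) with $T'$ obtained from $T$ by decreasing every branching level by one. There is exactly one embedding $\iota$, and its weight is nonzero. Hence $\operatorname{Cov}(Q_T,Q_\iota)\to0$.

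All proper subtrees of $\tau$ satisfy (25), so (26) applies to $\tau$. Together with (24), it gives
$$
Q_T\approx\langle1,W^\tau\rangle\approx\langle1,W^{\tau^-}\rangle\approx Q_\iota .
$$
Therefore $\operatorname{Var}_TQ_T\approx0$, which proves Lemma 5. ∎
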